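# The power of selective tests for biclusters found by random restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Sun and Taylor test a bicluster found by greedy search by conditioning on the path of every random restart. We ask how strong the signal must be for this test to work with the best number of restarts. For a $k\times k$ bicluster in an $n\times n$ Gaussian matrix, with $\log^2 n\le k\le n^{1/3-\epsilon}$, the answer is of order $\sqrt{k\log n}$, which is $k$ times the minimax localization rate. Below this order, the power tends to the level of the test for every number of restarts. When $k\to\infty$, $k=n^{o(1)}$ and each run is limited to $k^2$ steps, the threshold is exactly $\sqrt{2k\log n}$. The loss comes from the conditioning: with enough restarts, conditioning only on the output attains the minimax rate.

## 1 Introduction

A bicluster in a data matrix is a set of rows and columns whose common entries are unusually large. We work in the model

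$$X=\mu e_{I_0}e_{J_0}^T+Z\in\mathbf R^{n\times n},\qquad Z_{ij}\overset{\text{iid}}{\sim}\mathcal N(0,1),\qquad \mu\ge0,\quad |I_0|=|J_0|=k, \tag{1.1}$$

where $e_I$ is the indicator vector of $I$. An algorithm returns a $k\times k$ submatrix $(\hat I,\hat J)$, and we wish to test

$$H_0:\ \theta=0,\qquad \theta=\mu\,|\hat I\cap I_0|\,|\hat J\cap J_0|/k. \tag{1.2}$$

Lee, Sun and Taylor [1] gave exact tests of (1.2). For exhaustive search, they proved full asymptotic power at the minimax localization rate $\mu\asymp\sqrt{\log n/k}$. For the greedy search of Shabalin et al. [2], which is restarted many times from random columns, they condition on the paths of all the restarts. They examined the power of this *path test* by simulation.

Each restart is another chance to find the bicluster, but it also adds constraints to the selection event. Is there a number of restarts large enough for the search and small enough for the test? We show that

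1. no such number exists until $\mu$ is of order $\sqrt{k\log n}$, although thresholding single entries already reveals the bicluster when $\mu$ is a large multiple of $\sqrt{\log n}$;
2. for $k=n^{o(1)}$ and a limit on the steps per run, the threshold is $\sqrt{2k\log n}$, and above it the power first rises to one and then falls back to the level as restarts are added;
3. conditioning only on the output removes the loss.

Section 2 defines the test and states the thresholds. Section 3 explains the two ways in which the test fails, and Section 4 treats conditioning on the output. The longer proofs are in the appendices.

### 1.1 Related work

The tests in [1] rest on the polyhedral lemma [3]. It is well known that extra conditioning discards information [4], and that polyhedral confidence intervals can have infinite expected length [5]. Conditioning on an algorithm's path is nevertheless a standard way to make the selection event tractable, for example in $k$-means clustering [6]. Le Duy and Takeuchi [7] avoid such extra conditioning by parametric programming.

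The closest quantitative result we know is by Ota [8]. For the Lasso in proportional dimensions, he shows that the truncation interval shrinks and the conditional law becomes nearly uniform. In that setting, dropping the extra conditioning on signs changes nothing with high probability. Here the extra conditioning changes the rate. We know of no earlier result that separates path conditioning from output conditioning uniformly over the amount of search.

The minimax localization rate is due to Balakrishnan et al. [9]. Bhamidi, Dey and Nobel [10] studied locally optimal submatrices in pure noise. Gamarnik and Li [11] analyzed one greedy run in pure noise for fixed $k$. We need growing $k$, a planted signal, and error probabilities small enough to cover polynomially many runs.

## 2 The significance of a bicluster found by restarts

Throughout, $\alpha\in(0,1)$ is fixed and

$$k\to\infty,\qquad \frac{\log k}{\log n}\to\beta\in[0,1/3),\qquad \tau=\sqrt{2\log n}.$$

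A *line* is a row or a column. Rows and columns are the two *sides*. A line is *planted* if it belongs to $I_0$ or $J_0$, and *null* otherwise. We write $\gamma$ for standard Gaussian measure, $\phi$ for its density and $\bar\Phi=1-\Phi$. An event holds *with high probability* (whp) if its probability tends to one. It holds *with overwhelming probability* (wop) if it fails with probability $O(n^{-C})$ for every $C$.

### 2.1 The path test

**Algorithm 1** (greedy search with $R$ restarts and step limit $3\le L\le\infty$)

1. Draw a uniformly random set $A_0$ of $k$ columns.
2. For $s=1,\dots,L$, let $A_s$ be the $k$ lines on the side opposite to $A_{s-1}$ with the largest sums over $A_{s-1}$.
3. Perform steps 1–2 independently $R$ times, and return the final submatrix with the largest sum.

The *score* $S_s$ is the sum of the submatrix formed by $A_{s-1}$ and $A_s$. It is nondecreasing, and the submatrix is eventually constant. The case $L=\infty$ means running to convergence, as in [1].

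Let $T=e_{\hat I}^TXe_{\hat J}/k$. Condition on the $R$ paths, on the winner, and on the component of $X$ orthogonal to $e_{\hat I}e_{\hat J}^T$. By the polyhedral lemma [3; 1, Theorem 2.1], $T$ is then $\mathcal N(\theta,1)$ truncated to the interval $[\mathcal V^-,\mathcal V^+]$ of values that leave the paths and the winner unchanged. The path test rejects when

$$p=\frac{\Phi(\mathcal V^+)-\Phi(T)}{\Phi(\mathcal V^+)-\Phi(\mathcal V^-)}\le\alpha .$$

Let $U$ be the same expression with $\theta$ subtracted from each argument, so that $U\sim\mathrm{Unif}(0,1)$. To compare $p$ with $U$, put $d^\pm=|\mathcal V^\pm-T|$ and

$$\Omega(c)=\frac{\int_0^{d^-}e^{cx-x^2/2}\,dx}{\int_0^{d^+}e^{-cx-x^2/2}\,dx}.$$

Then $(1-p)/p=\Omega(T)$ and $(1-U)/U=\Omega(T-\theta)$. Since $\Omega$ is increasing, $p\le U$, so the power is at least $\alpha$. There are two situations in which it is asymptotically no larger.

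**Lemma 2.1.** *Suppose that for some $\epsilon=\epsilon_n\to0$, whp at least one of the following holds:*

*(a) $\theta=0$ or $\theta(\mathcal V^+-\mathcal V^-)\le\epsilon$;*

*(b) $\theta\le\epsilon T$ and $T\ge1/\epsilon$.*

*Then $\Pr(p\le\alpha)\to\alpha$.*

*Proof.* Put $c=T-\theta$. In case (a), $\Omega(T)\le e^\epsilon\Omega(c)$.

In case (b), suppose $U>\alpha$. The denominator of $\Omega(c)$ is at most $1/c$, so its numerator is at most $1/(\alpha c)$. The integrand of the numerator is at least one on $[0,2c]$, so $d^-\le1/(\alpha c)$ for large $n$. Replacing $c$ by $T$ therefore multiplies the numerator by at most $e^{\theta d^-}=1+o(1)$. It multiplies the denominator by at least $c/T\ge1-\epsilon$, by the substitution $x=cy/T$.

In both cases $p\le\alpha$ forces $U\le\alpha+o(1)$. ∎

### 2.2 Power under any number of restarts

Let $R_*=\lceil (n/k^2)\log\log n\rceil$. The first theorem includes the search run to convergence.

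**Theorem 2.2.** *There is a constant $c_\beta>0$ such that the following holds for any $3\le L\le\infty$.*

*(i) If $\mu\le c_\beta\sqrt{2k\log n}$, then $\sup_{R\ge1}\Pr(p\le\alpha)\to\alpha$.*

*(ii) If $k\ge\log^2n$ and $\mu\ge a\sqrt{2k\log n}$ for a constant $a>\sqrt2+\sqrt{2\beta}$, then $\Pr(p\le\alpha)\to1$ for $R=R_*$.*

With a step limit we obtain the exact constant.

**Theorem 2.3.** *Let $\beta=0$, $3\le L\le k^2$, and $\mu/\sqrt{2k\log n}\to a\in[0,\infty)$.*

*(i) If $a<1$, then $\sup_{R\ge1}\Pr(p\le\alpha)\to\alpha$.*

*(ii) If $a>1$, then $\Pr(p\le\alpha)\to1$ for $R=R_*$.*

*(iii) If $a>1$ and $R\ge n^{1+(a-1)^2+\eta}$ for a constant $\eta>0$, then $\Pr(p\le\alpha)\to\alpha$.*

**Remark 2.4.** By the Neyman–Pearson lemma, the path test is the most powerful level-$\alpha$ test under the conditioning of Section 2.1. The negative statements therefore apply to every such test. The range $\beta<1/3$ is also the range in which $\sqrt{k\log n}$ is smaller than $\sqrt{n\log n}/k$, the rate proved for the row/column sum test in [1, Theorem 4.1].

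## 3 Too few restarts and too many

We use four standard facts.

**(F1)** Whp $\max_{i,j}|Z_{ij}|\le2\tau$.

**(F2)** The sums of all $k\times k$ submatrices of $Z$ are at most $\sqrt2\,\tau k^{3/2}$ whp, and at most $2\tau k^{3/2}$ in absolute value wop.

**(F3)** Fix $0<b<\sqrt{1-\beta}$. Wop, for every set of $k$ lines on one side, at least $k$ null lines on the other side have sum at least $b\tau\sqrt k$ over it.

**(F4)** If $\mu\ge4\tau/\sqrt k$, then whp $(I_0,J_0)$ has the largest sum of all $k\times k$ submatrices (cf. [9]).

The first two are union bounds. In (F3), the number of such lines is binomial with mean $n^{1-b^2-o(1)}\gg k\log n$, so Chernoff's bound covers all of the at most $2n^k$ sets. For (F4), a competitor that omits $l$ planted lines misses $D\ge kl/2$ planted entries. It wins with probability at most $e^{-\mu^2D/4}\le n^{-4l}$, and there are at most $(l+1)n^{2l}$ such competitors.

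A run *visits* a line if the line belongs to some $A_s$. Our first estimate says that a run rarely visits more than a few planted lines. Set

$$m=\lceil 8/(1-3\beta)\rceil,\qquad c_\beta=(1-3\beta)/(14m).$$

**Proposition 3.1.** *Suppose $\mu/(\tau\sqrt k)\to a$.*

*(i) If $a\le c_\beta$, then for any $L$, a run visits at least $m$ planted lines with probability at most $n^{-4+o(1)}$.*

*(ii) If $\beta=0$, $L\le k^2$ and $a<1$, a run visits at least three planted lines with probability at most $n^{-\rho(a)+o(1)}$, where*

$$\rho(a)=\min\{1+2(1-a)^2,\ 2+(1-2a)_+^2\}.$$

Long before a run succeeds, unsuccessful runs produce near ties between planted and null rows. Conditioning on those ties almost determines $T$.

**Proposition 3.2.** *Suppose $\mu/(\tau\sqrt k)\to a$, where either $a<\sqrt{1-\beta}-\sqrt\beta$, or $\beta=0$ and $1<a<\infty$. If $R\ge n^{1+3\beta+(1-a)^2+\eta}$ for a constant $\eta>0$, then whp*

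$$\theta=0\qquad\text{or}\qquad \mathcal V^+-\mathcal V^-\le\frac{2}{k^{3/2}\log n}.$$

These propositions are proved in Appendices A and B. Between them they cover every $R$.

*Proof of Theorem 2.2(i) and Theorem 2.3(i), (iii).* Take any sequence $R=R_n$. By passing to subsequences, we may assume that $\mu/(\tau\sqrt k)\to a$ and that $R$ stays on one side of the cutoff chosen below.

Since $\theta\le k\mu=O(\tau k^{3/2})$, the conclusion of Proposition 3.2 implies case (a) of Lemma 2.1. This proves Theorem 2.3(iii).

Suppose instead that $a<1$ and every run visits $O(1)$ planted lines. Then $\theta=O(\tau/\sqrt k)$, while $T\ge\tau\sqrt k/2$ by (F3). This is case (b) of Lemma 2.1.

For Theorem 2.2(i), apply Proposition 3.2 if $R>n^3$. Its hypotheses hold because $c_\beta\le1/112<\sqrt{2/3}-\sqrt{1/3}$ and $2+3\beta<3$. If $R\le n^3$, apply Proposition 3.1(i) and a union bound over the runs.

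For Theorem 2.3(i), note that $\rho(a)>1+(1-a)^2$ for $0\le a<1$. Argue in the same way, with a cutoff whose exponent lies strictly between these two numbers. ∎

Part (ii) of each theorem is proved in Appendix C.

## 4 Conditioning on the output

Now condition only on the starting sets, the output, and the component of $X$ orthogonal to $e_{\hat I}e_{\hat J}^T$. Let $\mathcal T$ be the set of values of $T$ that give the same output. As in [4, 7], $T$ is conditionally $\mathcal N(\theta,1)$ restricted to $\mathcal T$, so

$$p_{\rm out}=\gamma(\mathcal T\cap[T,\infty))/\gamma(\mathcal T)$$

is an exact p-value.

**Theorem 4.1.** *Let $\mu\ge4\sqrt{2\log n/k}$ and $R\ge n^j$, where $j=\lceil4\tau\sqrt k/\mu\rceil$. Then whp Algorithm 1 returns $(I_0,J_0)$, and $\Pr(p_{\rm out}\le\alpha)\to1$.*

*Proof.* We have $j\le k$. A start contains $j$ given planted columns with probability at least $k/n^j$, so whp some start does. Take the first such start, which is independent of $Z$. Whp all noise sums over it, over $I_0$ and over $J_0$ are less than $2\tau\sqrt k$ in absolute value. That run therefore proceeds $I_0,J_0,I_0,\dots$, and it wins by (F4).

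Define $T_0$ and $\mathcal T_0$ as above for the fixed pair $(I_0,J_0)$. They are independent, and $T_0\sim\mathcal N(\theta_0,1)$ with $\theta_0=k\mu\to\infty$. Since $\Pr(T_0\in\mathcal T_0)\to1$, the $\mathcal N(\theta_0,1)$ measure of $\mathcal T_0$ tends to one in probability. So for fixed $C$, whp $\mathcal T_0$ covers half of $[\theta_0-C-2,\theta_0-C-1]$. With probability at least $\Phi(C)-o(1)$ we then have

$$p_{\rm out}\le\frac{2\bar\Phi(\theta_0-C)}{\phi(\theta_0-C-1)}\to0 .$$

Let $C\to\infty$. ∎

Thus, throughout the range $4\sqrt{2\log n/k}\le\mu\le c_\beta\sqrt{2k\log n}$, enough restarts recover the bicluster exactly. On that same output, one exact test has power tending to one and the other has power tending to $\alpha$. When $\mu$ is a fixed multiple of $\sqrt{k\log n}$ in this range, polynomially many restarts suffice for the separation.

## 5 Conclusion

Conditioning on every restart costs a factor of order $k$ in signal strength, and no amount of search recovers it. The information is lost through unsuccessful restarts, which have no effect on the reported bicluster.

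For the search run to convergence we have found the order of the threshold but not its constant, and our upper bound assumes $k\ge\log^2n$. We have not treated $\beta\ge1/3$.

## Appendix A. Proof of Proposition 3.1

The *cutoff* $t_s$ is the smallest sum among the lines selected at step $s$. Deleting lines that have not been visited by step $s$ does not change $A_0,\dots,A_s$. Consequently, a line $x\notin A_0$ is first visited at the first step at which its sum exceeds the cutoff of the search run without $x$.

A *reduced matrix* is obtained from $X$ or $Z$ by deleting a fixed, possibly empty, set of planted lines, in such a way that the means of the remaining entries add up to at most $\tau k^{3/2}$. By (F2), wop every search on it satisfies

$$|S_s|\le3\tau k^{3/2},\qquad t_s\le S_s/k\le3\tau\sqrt k. \tag{A.1}$$

### A.1 A run visits few lines

As in smoothed analyses of local search [12], we bound the gain in score from below. We count new lines and do not need to count steps.

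**Lemma A.1.** *Wop, the search on a reduced matrix with $L=\infty$ visits at most $N=\lceil k^2\log^2n\rceil$ lines, from every start.*

*Proof.* Put

$$K=8\lceil k\log n\rceil,\qquad\lambda=12\tau\sqrt K,\qquad\delta=1/(128\lambda).$$

Fix a start $A_0$ on either side. List the visited lines $y_1,y_2,\dots$ in order of first visit, breaking ties by index. Let $z_r$ be the noise vector of $y_r$, and let $W_r$ be the set of opposite lines that precede it in the list.

For $r>2k$, the line $y_r$ is first visited at some step $s\ge2$. Let $o_r$ be its sum at that step minus the largest sum among the departing lines $A_{s-2}\setminus A_s$. The gain $S_s-S_{s-1}$ is at least the total of the $o_r$ belonging to step $s$. Define

$$v_r=e_{A_{s-1}}-\tfrac{k-1}{k}e_{W_r},\qquad \xi_r=\mathbf 1\{y_r\text{ exists},\ o_r\le\delta,\ \langle z_r,v_r\rangle\le\lambda\}.$$

*Step 1: for $2k<r\le K$, the conditional probability that $\xi_r=1$, given the earlier $\xi$'s, is at most $1/32$.*

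Fix a line $x\notin A_0$ and a step $s\ge2$, and condition on all entries outside $x$. Let $(A_u,t_u)$ describe the search without $x$. Then $x$ is first visited at step $s$ exactly when its noise vector lies in a set $E$, defined as follows: its sum is at most $t_u$ at each earlier step $u$ on its side, and exceeds $t_s$ at step $s$.

On $E$, the conditioning determines the true path through step $s$, since $x$ replaces the weakest selected line. It also determines the position $r$ of $x$ in the list, the vector $v=v_r$, and the earlier $\xi$'s, none of which involves an entry of $x$.

If $E$ is nonempty, then $A_{u-1}\ne A_{s-1}$ for those earlier steps $u$. All these sets lie in $W_r$, so

$$\langle v,e_{A_{s-1}}\rangle=1,\qquad \langle v,e_{A_{u-1}}\rangle=|A_{u-1}\cap A_{s-1}|-(k-1)\le0 .$$

Hence $E+cv\subset E$ for all $c\ge0$.

Let $F$ be the part of $E$ where the sum at step $s$ is at most $t_s+\delta$ and $\langle z,v\rangle\le\lambda$. Departing lines have sums at most $t_s$, so $\xi_r=1$ implies $z\in F$. The 64 sets $F+l\delta v$, $0\le l<64$, are disjoint subsets of $E$. Since $\|v\|^2\le K$, each has measure at least

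$$e^{-64\delta\lambda-(64\delta)^2K/2}\gamma(F)\ge\gamma(F)/2 .$$

Thus $\gamma(F)\le\gamma(E)/32$. Summing over the disjoint possibilities $(x,s)$ proves Step 1.

*Step 2: visiting $K$ lines raises the score by at least a constant times $\sqrt k$.*

By Step 1, $\sum_{2k<r\le K}\xi_r\ge K/2$ has probability at most $2^K32^{-K/2}\le n^{-8k}$. So wop this occurs for none of the at most $2n^k$ starts.

Also, wop every ordered list of $K$ distinct lines satisfies

$$\sum_{r\le K}|\langle z_r,e_{W_r}\rangle|\le\tau K^{3/2}.$$

Indeed, there are at most $(4n)^K$ choices of a list and signs, and each signed sum is a centered Gaussian with variance at most $K^2/4$. In particular, at most $K/8$ terms exceed $8\tau\sqrt K$.

If the run visits $K$ lines, at least $K/4$ indices $2k<r\le K$ therefore have $\xi_r=0$ and $|\langle z_r,e_{W_r}\rangle|\le8\tau\sqrt K$. Each of them has $o_r>\delta$. Otherwise (A.1) and $\mu\ge0$ would give $\langle z_r,e_{A_{s-1}}\rangle\le3\tau\sqrt k+\delta$, hence $\langle z_r,v_r\rangle\le\lambda$ and $\xi_r=1$. The score has thus risen by at least $K\delta/4\ge c\sqrt k$, for an absolute constant $c>0$.

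*Step 3.* Cut the run at the step where its $K$th line appears, regard the current set as a new start, and repeat. Each piece visits at most $K+k$ lines. Step 2 holds for all starts, so by (A.1) there are $O(\tau k)$ pieces. The number of lines visited is $O(k^2\log^{3/2}n)\le N$. ∎

### A.2 The chance that another line would enter

Fix a start and a side in a reduced matrix. For $w\ge0$, let

$$H(w)=\{z:\ \langle z,e_{A_{s-1}}\rangle>t_s-w\sqrt k\ \text{ for some step $s\ge1$ on that side}\}.$$

**Lemma A.2.** *Let $h=6N(\log n)/n$. Wop, $\gamma(H(w))\le2h\,e^{3\tau w+w^2/2}$ for all $w\ge0$.*

*Proof.* For $w=0$ we use sample compression [13]. Call a line on the given side *free* if it is null and not in $A_0$. For a set $Q$ of free lines, let $H_Q$ be the set $H(0)$ computed after deleting the other free lines, provided at least $k$ lines remain on that side. The deleted lines are independent standard Gaussian vectors, independent of $H_Q$.

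When $Q$ is the set of visited free lines, $H_Q=H(0)$, and no deleted line lies in $H_Q$. By Lemma A.1 we need only consider $|Q|\le N$. Apart from the failure of that lemma,

$$\Pr\{\gamma(H(0))>h\}\le(n+1)^N(1-h)^{n-2k-N}\le n^{-N}.$$

For $w>0$ we use a translation argument, in the spirit of anti-concentration bounds for Gaussian maxima [14]. Discard repeated sets $A_{s-1}$. For $z\in H(w)\setminus H(0)$, let $s$ maximize $\langle z,e_{A_{s-1}}\rangle-t_s$, and map $z$ to $z+we_{A_{s-1}}/\sqrt k$.

This map preserves the maximizer, which is almost surely unique. It is therefore an injective piecewise translation into $H(0)$. Since $\langle z,e_{A_{s-1}}\rangle\le t_s\le3\tau\sqrt k$, it lowers the Gaussian density by a factor of at most $e^{3\tau w+w^2/2}$. The claim follows. ∎

### A.3 Adding the planted lines one at a time

Let $q=m$ for part (i) and $q=3$ for part (ii). Fix distinct planted lines $x_1,\dots,x_q$ and $0\le l\le q$. Consider the event that these are the first $q$ planted lines visited, in this order, and that exactly the first $l$ of them belong to $A_0$. The start contains $x_1,\dots,x_l$ with probability at most $(k/n)^l$. If $l<q$, it contains no other planted line, and we condition on it.

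Let $X^{(r)}$ be $X$ with all planted lines except $x_1,\dots,x_r$ deleted. For large $n$ this is a reduced matrix. Let $j_r$ be the number of lines among $x_1,\dots,x_{r-1}$ opposite to $x_r$.

For $r>l$, the search on $X^{(r-1)}$ agrees with the true search before $x_r$ is first visited. So at some step the sum of $x_r$ exceeds the cutoff of the search on $X^{(r-1)}$. This last event is determined by $X^{(r)}$. It requires the noise vector of $x_r$, which is independent of $X^{(r-1)}$, to lie in the set $H(j_r\mu/\sqrt k)$ of that search. We may therefore multiply bounds on these conditional probabilities. The exceptional events contribute $O(n^{-C})$ for every $C$, even after summing over the at most $(q+1)(2k)^q$ choices.

For (i), Lemma A.2 bounds each factor by $n^{-1+2\beta+7ma+o(1)}$, which also bounds $k/n$. The total is at most

$$n^{-m(1-3\beta-7ma)+o(1)}\le n^{-4+o(1)}.$$

For (ii), every cutoff is at least $b\tau\sqrt k$ by (F3), for any fixed $b<1$. Take a union bound over the $L=n^{o(1)}$ steps and let $b\uparrow1$. The $r$th factor is at most $n^{-(1-j_ra)_+^2+o(1)}$, and this also holds for lines in $A_0$, which have $j_r=0$. Finally, $(j_1,j_2,j_3)$ is one of $(0,1,1)$, $(0,0,2)$ and $(0,0,0)$, which gives the exponent $\rho(a)$. ∎

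## Appendix B. Proof of Proposition 3.2

Only the first step of each run is used. Put $\epsilon=1/(k^3\log n)$, and fix $2k$ disjoint groups of null rows, each of size $\lfloor(n-k)/(2k)\rfloor$.

Fix $i\in I_0$, $j\in J_0$, a group $G$ and a sign $\pm$. Let $\mathcal J$ be the family of starts consisting of $j$ and $k-1$ null columns. Condition on column $j$. By (F1), we may assume that its noise entries are bounded by $2\tau$; all estimates below are uniform over such columns.

For a start in $\mathcal J$, the row sums divided by $\sqrt{k-1}$ are independent variables $Y_r\sim\mathcal N(\nu_r,1)$. Here $\nu_r=o(\tau)$ for null rows, and $\nu_r=(a+o(1))\tau$ for planted rows. Let $u$ be the $k$th largest of $(Y_r)_{r\ne i}$, and call the row attaining it the *rival* of $i$. A *near tie* is the event

$$\mathcal E=\{\text{the rival lies in }G,\quad 0<\pm(Y_i-u)<\epsilon\}.$$

*Step 1: the probability of a near tie.* Fix $\eta'>0$. Let $\mathcal A$ be the event that the rival is null, that $|u-\nu_i|\le(|1-a|+\eta')\tau$, and that $|Y_r|\le2\tau$ for all null rows. This event holds whp, for the following reasons.

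The largest null value is $(1+o(1))\tau$, and the $k$th largest is $(\sqrt{1-\beta}+o(1))\tau$. All planted values are within $(\sqrt\beta+o(1))\tau$ of $a\tau$. So if $a<\sqrt{1-\beta}-\sqrt\beta$, the rival is the $k$th largest null row. If $\beta=0$ and $a>1$, it is the largest null row.

Exchanging two null coordinates $Y_r,Y_{r'}$ preserves $\mathcal A$. On $\mathcal A$ it changes the log density by at most $|\nu_r-\nu_{r'}|\,|Y_r-Y_{r'}|=o(\log n)$. Hence $\Pr(\mathcal A,\ \text{rival}\in G)\ge n^{-o(1)}/k$. Integrating over the independent variable $Y_i$ and letting $\eta'\downarrow0$ gives

$$\pi:=\Pr(\mathcal E)\ge k^{-4}n^{-(1-a)^2-o(1)}. \tag{B.1}$$

*Step 2: near ties in a typical matrix.* Let $f$ be the fraction of starts in $\mathcal J$ for which $\mathcal E$ holds, so that $\mathbf Ef=\pi$. We use Gaussian hypercontractivity [15] in the following form. If $g,g'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, $0\le\varrho\le1$, then $\Pr(g\in B,\ g'\in B)\le\gamma(B)^{2/(1+\varrho)}$ for every Borel set $B$.

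Two starts that share $D$ null columns have $\varrho=D/(k-1)$. Both give near ties with probability at most $\pi^{2-2\varrho}=\pi^2y^D$, where $y=\pi^{-2/(k-1)}$. For two independent uniform starts in $\mathcal J$,

$$\mathbf E\,y^D=\sum_l(y-1)^l\,\mathbf E\binom Dl\le\exp\Big(\frac{(y-1)k^2}{n-k}\Big).$$

By (B.1), $\log y=O((\log n)/k)$. Since $k\to\infty$, we get $y-1\le y\log y\le n^{o(1)}/k$. Chebyshev's inequality now gives

$$\Pr(f<\pi/2)\le k\,n^{-1+o(1)}.$$

Call $G$ *good* for $(i,j,\pm)$ if $f\ge\pi/2$. By Markov's inequality, fewer than $k$ of the $2k$ groups are good with probability at most $kn^{-1+o(1)}$. There are $2k^2$ triples and $\beta<1/3$. So whp every triple has at least $k$ good groups.

*Step 3: the truncation interval.* Fix such an $X$. A start lies in $\mathcal J$ with probability $(1-o(1))k/n$. It therefore realizes the near tie for a given triple and good group with probability at least $n^{-1-3\beta-(1-a)^2-o(1)}$. The starts are independent, so whp all of these at most $4k^3$ near ties are realized.

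Suppose $\theta>0$, and choose $i\in\hat I\cap I_0$ and $j\in\hat J\cap J_0$. The set $\hat I$ has at most $k-1$ null rows, so for each sign it misses a good group. Consider the two corresponding runs.

Replacing $X$ by $X+te_{\hat I}e_{\hat J}^T$ moves the first-step sum of row $i$ by at least $|t|$, in the direction of $t$. It leaves the sum of the rival unchanged. One run therefore changes when $t>\epsilon\sqrt k$, and the other changes when $t<-\epsilon\sqrt k$. Since $T$ moves by $kt$, we obtain $\mathcal V^+-\mathcal V^-\le2k^{3/2}\epsilon$. ∎

## Appendix C. Proofs of Theorems 2.2(ii) and 2.3(ii)

For the exact constant we need a bound on the score in pure noise. Its fixed-$k$ counterpart is in [11].

**Lemma C.1.** *Let $\beta=0$ and $L\le k^2$, and fix $\delta>0$ and a start. Wop, the search on $Z$ satisfies $S_s\le(1+\delta)\tau k^{3/2}$ for all $s\le L$.*

*Proof.* Choose $b<1$ with $2(1-b^2)<\delta^2$, and put $t=b\tau\sqrt k$. By (F3), wop every cutoff is at least $t$.

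List the lines of a visited submatrix as $x_1,\dots,x_{2k}$, in order of their first visits $s_1\le\dots\le s_{2k}$. We take a union bound over these lines and times. Let $C_r$ be the set of opposite lines preceding $x_r$ in this list. Let $z_r$ be the vector of entries of $x_r$ outside $x_{r+1},\dots,x_{2k}$. The sum of the submatrix is $\sum_r\langle z_r,e_{C_r}\rangle$, and $\sum_r|C_r|=k^2$.

If $s_r=0$, then $C_r$ is empty. Otherwise $\langle z_r,e_{B_r}\rangle\ge t$, where $B_r$ is the set $A_{s_r-1}$ computed with $x_r,\dots,x_{2k}$ deleted. Conditionally on the matrix with those lines deleted, Chernoff's method gives, for $\lambda>0$,

$$\mathbf E\Big[e^{\lambda\langle z_r,e_{C_r}\rangle}\mathbf 1\{\langle z_r,e_{B_r}\rangle\ge t\}\Big]\le\exp\Big(\frac{\lambda^2|C_r|}2+\frac{\lambda t|C_r|}k\Big)\,n^{-b^2}.$$

Multiply these bounds, take $\lambda=\delta\tau/\sqrt k$, and apply Markov's inequality. Summing over lines and times gives a failure probability of at most $(k+Ln^{1-b^2})^{2k}n^{-\delta^2k}$. This is $O(n^{-C})$ for every $C$. ∎

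We now prove both statements together, with the following choices.

- For Theorem 2.2(ii), let $b_*=\sqrt2$ and $\bar N=2N$.
- For Theorem 2.3(ii), choose $b_*\in(1,a)$ and let $\bar N=2k^3$.

By (F2) or Lemma C.1, whp all $R_*$ runs on $Z$ have scores at most $b_*\tau k^{3/2}$. By Lemma A.1 or the step limit, $\bar N$ bounds the expected number of lines visited by a run on a reduced matrix obtained from $Z$. Put $\omega=\log\log n$. In both cases,

$$\bar N=n^{2\beta+o(1)},\qquad \omega^2\bar N=o(k^3\tau).$$

Choose $g>\sqrt{2\beta}$ and $a'$ with $b_*<a'<a-g$. Let $\epsilon=\omega/(k^2\mu)$ and $X_t=X+te_{I_0}e_{J_0}^T$. We show that whp no path changes as $t$ ranges over $[-\epsilon,\epsilon]$.

*Up to the first planted line.* Let $s$ be the first step at which a given run selects planted lines, and let $j$ be their number. Through step $s$, the run on $X_t$ equals the run on $Z$. If there is no such $s<L$, the path does not depend on $t$.

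Otherwise let $P$ be the set of planted lines opposite to $A_s$. Through step $s$, the run also equals the run on $Z$ with $P$ deleted. We analyze that reduced run for each of the two choices of $P$. Set $j=0$ if it selects no planted line, or if the start meets $P$. Lines on the undeleted side are exchangeable, so $\mathbf Ej\le k\bar N/n$.

*The next step.* Given the start and the reduced matrix, the noise sums $\zeta_x$ of the lines $x\in P$ over $A_s$ are independent $\mathcal N(0,k)$ variables. Let $u_x$ be the $k$th largest sum, at $t=0$, among the other lines on the side of $x$. Call the run *bad* if, for some $x\in P$,

$$\zeta_x<-g\tau\sqrt k\qquad\text{or}\qquad|\zeta_x+j\mu-u_x|\le2j\epsilon .$$

Since $u_x$ is independent of $\zeta_x$, this has conditional probability at most $j(kn^{-g^2}+2\sqrt k\,\epsilon)$. The expected number of bad runs is therefore at most

$$2R_*\frac{k\bar N}n\big(kn^{-g^2}+2\sqrt k\,\epsilon\big)=O\Big(\omega\bar Nn^{-g^2}+\frac{\omega^2\bar N}{k^3\tau}\Big)=o(1).$$

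Consider a run that is not bad. Each sum moves by at most $j\epsilon$, so no planted line changes its membership in $A_{s+1}$ for $|t|\le\epsilon$. The null lines keep their order. Hence $A_{s+1}$ does not depend on $t$.

*The remaining steps.* At step $s+1$, every line of $P$ has sum greater than $a'\tau\sqrt k$. In $Z$, the $k$ largest sums over $A_s$ are nonnegative by (F3), and their total is at most $b_*\tau k^{3/2}$. So at most $kb_*/a'$ null lines exceed $a'\tau\sqrt k$, and $A_{s+1}$ contains at least $(1-b_*/a')k$ planted lines.

For large $n$ we have $(1-b_*/a')k(\mu-\epsilon)>4k\tau$. By (F1), every later step selects exactly the planted lines, for all $|t|\le\epsilon$.

*The p-value.* Since $R_*k^2/n\to\infty$, whp some start contains a planted column. That run ends at $(I_0,J_0)$ because $L\ge3$. By (F4) applied to $X_{-\epsilon}$, this submatrix wins for all $|t|\le\epsilon$. Thus whp $\mathcal V^-\le T-k\epsilon$ and $T=(1+o(1))k\mu$. It follows that

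$$p\le\frac{\bar\Phi(T)}{\bar\Phi(T-k\epsilon)}\le e^{-k\epsilon(T-k\epsilon)}=e^{-(1-o(1))\omega}\to0. \qquad∎$$

## References

[1] J. D. Lee, Y. Sun and J. Taylor. Evaluating the statistical significance of biclusters. *NIPS*, 2015.

[2] A. Shabalin, V. Weigman, C. Perou and A. Nobel. Finding large average submatrices in high dimensional data. *Ann. Appl. Stat.*, 2009.

[3] J. D. Lee, D. Sun, Y. Sun and J. Taylor. Exact post-selection inference, with application to the lasso. *Ann. Statist.*, 2016.

[4] W. Fithian, D. Sun and J. Taylor. Optimal inference after model selection. arXiv:1410.2597.

[5] D. Kivaranovic and H. Leeb. On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *J. Amer. Statist. Assoc.*, 2021.

[6] Y. Chen and D. Witten. Selective inference for k-means clustering. arXiv:2203.15267.

[7] V. N. Le Duy and I. Takeuchi. More powerful conditional selective inference for generalized lasso by parametric programming. arXiv:2105.04920.

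[8] H. Ota. Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785.

[9] S. Balakrishnan, M. Kolar, A. Rinaldo, A. Singh and L. Wasserman. Statistical and computational tradeoffs in biclustering. *NIPS workshop*, 2011.

[10] S. Bhamidi, P. Dey and A. Nobel. Energy landscape for large average submatrix detection problems in Gaussian random matrices. arXiv:1211.2284.

[11] D. Gamarnik and Q. Li. Finding a large submatrix of a Gaussian random matrix. arXiv:1602.08529.

[12] O. Angel, S. Bubeck, Y. Peres and F. Wei. Local max-cut in smoothed polynomial time. *STOC*, 2017.

[13] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[14] V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, 2015.

[15] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
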